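# Learning a recursive ALC definition without new names is Ackermann-complete

Claude

*Autonomous unpublished manuscript*

**Abstract** Concept learning in description logics looks for a definition of a target concept which fits given examples. Lehmann and Hitzler exclude recursive definitions from this task and suggest that their approach could be extended to them. We determine the cost of any such extension for $\mathcal{ALC}$. We assume the standard semantics, allow the target to occur anywhere in its definition, and otherwise admit only names from the background knowledge base. We show that the existence of a solution is decidable and Ackermann-complete. We also construct solvable learning problems whose shortest solutions are not bounded by any primitive recursive function of the input size, so no refinement operator or heuristic can avoid this cost. In contrast, the problem is in ExpTime if new concept names may be invented, and recursion solves no additional problems if the target may only occur positively.

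**Keywords** Description logics · Concept learning · Recursive definitions · Predicate invention · Computational complexity

## 1 Introduction and motivation

Ontologies are expensive to write, and instance data is often available long before a useful schema. Concept learning helps to close this gap. Given a knowledge base and positive and negative examples, it proposes an axiom $\mathsf{Target}\equiv C$ from which the positive examples follow and the negative ones do not.

Lehmann and Hitzler (2010) developed an algorithm for this task which is based on refinement operators. Their Proposition 15 guarantees that it finds a solution whenever one exists in $\mathcal{ALC}$. Their Definition 6, however, forbids $\mathsf{Target}$ to occur in $C$. They attribute this restriction mainly to performance and suggest that it can be lifted when needed. Recursion is a central topic in Inductive Logic Programming (ILP), so it is natural to ask how far their guarantee extends.

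We remove the acyclicity restriction and keep the rest of the setting. In particular, axioms have their standard semantics, and the learner does not invent names. For $\mathcal{ALC}$ knowledge bases with general TBoxes and $\mathcal{ALC}$ hypotheses, we prove the following, where $\mathrm{Ack}$ is the Ackermann function.

- There are solvable problems of size polynomial in $m$ all of whose solutions have length at least $\mathrm{Ack}(m)$. Deciding solvability is Ackermann-hard. One negative example suffices for both claims (Theorem 1).
- Every solvable problem of size $n$ has a solution of length at most $\mathrm{Ack}(p(n))$, for a fixed primitive recursive function $p$. Solvability is decidable and Ackermann-complete (Theorem 2).

The closest problems studied so far, concept and ontology fitting in $\mathcal{ALC}$ with helper symbols, all have elementary complexity (Funk et al. 2019, 2025). To our knowledge, neither decidability nor a non-elementary lower bound was known for the recursive problem.

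The paper is organised as follows. Section 2 fixes notation. Section 3 defines the learning problem and characterises its solvable instances. Sections 4 and 5 contain the lower and the upper bound. Section 6 discusses their scope, Sect. 7 reviews related work, and Sect. 8 concludes.

## 2 Description logics

We use the standard syntax and semantics of $\mathcal{ALC}$ (Baader et al. 2007). A knowledge base $\mathcal K=(\mathcal T,\mathcal A)$ consists of a finite TBox of inclusions and equivalences, and a finite ABox of assertions $C(a)$ and $r(a,b)$. Different object names may denote the same element. Sizes and lengths count symbols.

A *structure* is an interpretation of a finite vocabulary of concept and role names. We view it as a graph with edges $(x,r,y)$, in which the *label* of an element is the set of concept names it satisfies. A *match* of an ABox in a structure is an assignment of elements to its object names which makes all assertions true. Thus a model of $\mathcal K$ is a model of $\mathcal T$ together with a match of $\mathcal A$.

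**Definition 1 (Reduced structure)** We write $\sim$ for bisimilarity and $\sim_n$ for bisimilarity up to depth $n$. A structure is *reduced* if no two distinct elements are bisimilar.

We need the following standard facts (see Goranko and Otto 2007).

- **(B1)** Bisimilar elements satisfy the same concepts. The quotient of a structure by $\sim$ is reduced, and each element is bisimilar to its image.
- **(B2)** Each class of $\sim_n$ is defined by a concept. The number of classes and the lengths of these concepts are bounded by a primitive recursive function of $n$ and the vocabulary size.
- **(B3)** If $\sim$ has at least $M$ classes on a structure, then so has $\sim_M$. Indeed, the relations $\sim_0,\sim_1,\dots$ become strictly finer until they reach $\sim$.
- **(B4)** In finitely branching structures, elements related by every $\sim_n$ are bisimilar.
- **(B5)** A model of a knowledge base of size $n$ can be shrunk to $2^{O(n)}$ elements. One keeps the named elements and one representative for each realised set of subconcepts, and redirects edges which end in discarded elements to their representatives.

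**Definition 2 (Ackermann function)** Let $F_0(x)=x+1$ and $F_{i+1}(x)=F_i^{x}(x)$, where the exponent denotes iteration. Put $\mathrm{Ack}(m)=F_m(2)$. The class *Ackermann* consists of the problems decidable in time $\mathrm{Ack}(p(n))$ for some primitive recursive $p$. Hardness refers to primitive recursive many-one reductions (Schmitz 2016).

On arguments $x\ge2$, the value $F_i(x)$ increases with $i$ and $x$, and every primitive recursive function is bounded by some $F_i$. We have $\mathrm{Ack}(m+1)=F_m(\mathrm{Ack}(m))$. Hence $\mathrm{Ack}(m+1)\ge2^{\mathrm{Ack}(m)}$ for $m\ge2$, and $F_i(x)\le\mathrm{Ack}(i+x+1)$. Moreover, any fixed primitive recursive function of $\mathrm{Ack}(m)$ is at most $\mathrm{Ack}(m+O(1))$.

## 3 Learning recursive definitions

**Definition 3 (Recursive learning problem)** A *problem* consists of an $\mathcal{ALC}$ knowledge base $\mathcal K=(\mathcal T,\mathcal A)$ in which $\mathsf{Target}$ does not occur, and sets $E^+$ and $E^-\neq\emptyset$ of object names of $\mathcal A$. Let $\Sigma$ consist of $\mathsf{Target}$ and the concept and role names of $\mathcal K$. A *solution* is an $\mathcal{ALC}$ concept $C$ over $\Sigma$ such that $\mathcal K\cup\{\mathsf{Target}\equiv C\}$ entails $\mathsf{Target}(a)$ for every $a\in E^+$ and for no $a\in E^-$.

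It is folklore that cyclic definitions can simulate inclusions. For a concept $D$, put
$$\widehat D=(\mathsf{Target}\sqcap D)\sqcup(\neg\mathsf{Target}\sqcap\neg D).$$
Then $\mathsf{Target}\equiv\widehat D$ has the same models as $\top\sqsubseteq D$.

*Example 1* Let $\mathcal T=\emptyset$, $\mathcal A=\{A(c),r(c,a),\top(b)\}$, $E^+=\{a\}$ and $E^-=\{b\}$. A concept without $\mathsf{Target}$ which $\mathcal K$ entails for $a$ is valid, because any element of any structure can be given a new predecessor in $A$. So there is no non-recursive solution. However, $\widehat D$ is a solution for $D=\neg A\sqcup\forall r.\mathsf{Target}$.

The negative occurrences of the target in this example cannot be avoided.

**Proposition 1 (Positive recursion)** *If a problem has a solution whose negation normal form does not contain $\neg\mathsf{Target}$, then it has a solution without $\mathsf{Target}$.*

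*Proof* Let $C$ be such a solution in negation normal form. Write $D[E]$ for the result of replacing $\mathsf{Target}$ by $E$ in $D$. Put $C_0=\bot$ and $C_{i+1}=C[C_i]$. These concepts form an increasing chain, and $\mathsf{Target}\equiv C$ entails $C_i\sqsubseteq\mathsf{Target}$. So $\mathcal K$ entails no $C_i$ for a negative example. It suffices to show that it entails some $C_i$ for each $a\in E^+$.

Suppose it does not. By compactness, $\mathcal K$ has an $\omega$-saturated model in which $a$ satisfies no $C_i$. Interpret $\mathsf{Target}$ as the union of the $C_i$. By induction, each subconcept $D$ of $C$ denotes the union of the $D[C_i]$. The only non-trivial case is $\forall r.D$: an element which has, for each $i$, an $r$-successor outside $D[C_i]$ has by saturation one outside all of them. Thus $\mathsf{Target}\equiv C$ holds and $\mathsf{Target}(a)$ fails, a contradiction. □

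We now characterise solvability.

**Definition 4 (Witness)** A *witness* for a problem is a finite reduced $\Sigma$-structure which is a model of $\mathcal T$ and satisfies:

- **(W1)** Every match of $\mathcal A$ sends all positive examples into $\mathsf{Target}$.
- **(W2)** For every $b\in E^-$, some match of $\mathcal A$ sends $b$ outside $\mathsf{Target}$.

**Proposition 2 (Solutions and witnesses)** *Consider a problem of size $n$.*

1. *A solution of length $\ell$ yields a witness with $2^{O(n+\ell)}$ elements.*
2. *A witness with $M$ elements yields a solution whose length is bounded by a primitive recursive function of $n+M$.*

*Proof* 1. Let $C$ be a solution. For each $b\in E^-$, use (B5) to choose a small model of $\mathcal K\cup\{\mathsf{Target}\equiv C,\neg\mathsf{Target}(b)\}$. Take the quotient by $\sim$ of the disjoint union of these models. It satisfies $\mathcal T$, $\mathsf{Target}\equiv C$ and (W2). Every match of $\mathcal A$ turns it into a model of $\mathcal K\cup\{\mathsf{Target}\equiv C\}$, which gives (W1).

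2. Let $\mathcal I$ be a witness. By (B2) and (B3), each element $x$ is the only instance in $\mathcal I$ of a concept $D_x$ of bounded length. Consider the axioms which say that the $D_x$ partition the domain, that instances of $D_x$ have the label of $x$, and that for each role $r$
$$D_x\sqsubseteq\mathop{\sqcap}_{(x,y)\in r^{\mathcal I}}\exists r.D_y\ \sqcap\ \forall r.\bigsqcup_{(x,y)\in r^{\mathcal I}}D_y .$$
Combine them into one axiom $\top\sqsubseteq D$. It holds in $\mathcal I$, so by (W2) the definition $\mathsf{Target}\equiv\widehat D$ makes no negative example follow.

In any model of $\mathcal K\cup\{\top\sqsubseteq D\}$, the function sending the instances of $D_x$ to $x$ is a bisimulation. It therefore carries the interpretation of the object names to a match of $\mathcal A$ in $\mathcal I$. By (W1), the positive examples satisfy $\mathsf{Target}$ in that model. Hence $\widehat D$ is a solution. □

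The requirement that a witness be reduced is the source of the high complexity.

**Proposition 3 (Invented names)** *If solutions may use arbitrarily many additional concept names, then solvability is in ExpTime.*

*Proof* Proposition 2 holds equally for any finite extension of $\Sigma$, and every finite structure becomes reduced when each element receives its own new name. So we ask for an arbitrary finite model of $\mathcal T$ with (W1) and (W2).

Condition (W2) is expressed by an ABox consisting of disjoint copies of $\mathcal A\cup\{\neg\mathsf{Target}(b)\}$ for $b\in E^-$. Condition (W1) says that no $\mathcal A\cup\{\neg\mathsf{Target}(a)\}$ with $a\in E^+$ has a match. After introducing names for complex concepts, this is the complement of finite entailment of a union of conjunctive queries by an $\mathcal{ALC}$ knowledge base. That problem is in ExpTime (Bednarczyk 2021, building on Lutz 2008). □

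## 4 A lower bound

We first show that examples can forbid patterns everywhere in a reduced structure. We then use forbidden patterns to force a grid whose side is at most $\mathrm{Ack}(m)$.

### 4.1 Forbidden patterns

**Definition 5 (Specification)** A *specification* over a vocabulary $\Sigma_0$ consists of an $\mathcal{ALC}$ TBox $\mathcal T_0$, a concept name $\mathsf{Start}$, and a finite set of ABoxes, called *patterns*. A *realisation* is a finite reduced $\Sigma_0$-model of $\mathcal T_0$ in which $\mathsf{Start}$ is non-empty and no pattern has a match.

**Lemma 1** *From a specification one can compute in polynomial time a problem with one negative example which has a witness iff the specification has a realisation. Every witness is at least as large as some realisation.*

*Proof* Take new concept names $\mathsf{Core},\mathsf{Hub},\mathsf{Root}$ and new roles $u,v$. The TBox $\mathcal T$ says that the three names are pairwise disjoint, and that instances of $\mathsf{Hub}$ have no successors and satisfy no name from $\Sigma_0$. It also contains:

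- $\mathsf{Core}\sqcap C\sqsubseteq D$ for each inclusion $C\sqsubseteq D$ of $\mathcal T_0$, where an equivalence counts as two inclusions;
- $\mathsf{Core}\sqsubseteq\forall r.\mathsf{Core}$ for each role $r\in\Sigma_0$, and $\mathsf{Core}\sqsubseteq\forall v.\bot$;
- $\mathsf{Core}\sqcup\mathsf{Root}\sqsubseteq\exists u.\top\sqcap\forall u.\mathsf{Hub}$;
- $\mathsf{Root}\sqsubseteq\exists v.(\mathsf{Core}\sqcap\mathsf{Start})$.

The ABox consists of parts with disjoint sets of object names. One part is $\mathsf{Root}(b)$, and another is $\neg\mathsf{Root}(a_0)$. For each pattern $q$ there is a part which contains the role assertions of $q$, the assertion $u(a_q,h_q)$, and for each object name $x$ of $q$ the assertions
$$u(x,h_q),\qquad(\neg\mathsf{Root}\sqcap(\neg\mathsf{Core}\sqcup C_x))(x).$$
Here $C_x$ is the conjunction of the concepts which $q$ asserts for $x$. The negative example is $b$. The positive examples are $a_0$ and all $a_q$.

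Consider a witness, and a match which sends $b$ to an element $\beta$ outside $\mathsf{Target}$. We may change this match on each part independently. Moving $a_0$ shows, by (W1), that all elements outside $\mathsf{Root}$ satisfy $\mathsf{Target}$. Hence all instances of $\mathsf{Hub}$ are bisimilar, and there is exactly one, say $\eta$.

Let $\mathcal I_0$ be the $\Sigma_0$-structure induced on $\mathsf{Core}$. It satisfies $\mathcal T_0$ and contains an instance of $\mathsf{Start}$. It is reduced, since adding $(\eta,\eta)$ to a bisimulation on $\mathcal I_0$ gives a bisimulation on the witness. A match of a pattern $q$ in $\mathcal I_0$ could be extended by $a_q\mapsto\beta$ and $h_q\mapsto\eta$, contradicting (W1). So $\mathcal I_0$ is a realisation.

Conversely, take a realisation and put its elements into $\mathsf{Core}$. Add an element $\eta$ in $\mathsf{Hub}$, an element $\beta$ in $\mathsf{Root}$, and an element $\zeta$ with a loop for every role. Add $u$-edges from $\beta$ and all old elements to $\eta$, and a $v$-edge from $\beta$ to an instance of $\mathsf{Start}$. Let $\mathsf{Target}$ hold everywhere except at $\beta$. The result is a reduced model of $\mathcal T$.

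Sending $b$ to $\beta$ and all other names to $\zeta$ proves (W2). A match violating (W1) would send some $a_q$ to $\beta$. It would then send $h_q$ to $\eta$ and the names of $q$ into $\mathsf{Core}$, and so give a match of $q$ in the realisation. □

### 4.2 A system of numbers

Fix $m\ge1$. Our numbers are two constants and certain $m$-tuples of smaller numbers. Start with the list $(\mathbf 0,\mathbf 1)$ and run the following procedure on the empty sequence.

> $\mathrm{Gen}(\pi)$: Let $B(\pi)$ be the list at the moment of this call. If $\pi$ has length $m$, append $\pi$ to the list. Otherwise call $\mathrm{Gen}(\pi w)$ for each $w\in B(\pi)$, in list order.

Let $W$ be the final list and $<$ its order. We call the arguments of the calls *prefixes*.

By induction on $i$, a call with $|\pi|=m-i$ takes the length of the list from $x$ to $F_i(x)$. Thus $|W|=\mathrm{Ack}(m)$. The tuples appear in lexicographic order, and the entries of a tuple precede it. For $|\pi|=i$, the list $B(\pi)$ consists of $\mathbf 0$, $\mathbf 1$ and the tuples whose first $i$ entries lexicographically precede $\pi$.

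### 4.3 Enforcing a grid

A *tiling system* consists of a finite set of tiles, relations $R_1,R_2$ on it, and two tiles $t_{\rm start},t_{\rm end}$. An *$N$-tiling* assigns tiles to $\{1,\dots,N\}^2$ so that neighbours in direction $i$ are related by $R_i$, with $t_{\rm start}$ at $(1,1)$ and $t_{\rm end}$ at $(N,N)$.

We build a specification from a tiling system and $m$. Its concept names are the tiles and $\mathsf{Zero},\mathsf{One},\mathsf{Tup},\mathsf{Cell},\mathsf{Start},\mathsf{Lt},\mathsf{End}_1,\mathsf{End}_2$. The roles $p_1,\dots,p_m$ lead to the entries of a tuple, $c_1,c_2$ to the coordinates of a cell, and $s_1,s_2$ to its neighbours. We abbreviate $\mathsf{Zero}\sqcup\mathsf{One}\sqcup\mathsf{Tup}$ by $\mathsf{Num}$. The TBox states the following, for all applicable $i$.

- **(T1)** An instance of $\mathsf{Zero}$, $\mathsf{One}$ or $\mathsf{Tup}$ satisfies no other concept name. Instances of $\mathsf{Zero}$ and $\mathsf{One}$ have no successors. Instances of $\mathsf{Tup}$ have successors only along $p_1,\dots,p_m$, and $\mathsf{Tup}\sqsubseteq\exists p_i.\top\sqcap\forall p_i.\mathsf{Num}$.
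- **(T2)** $\mathsf{Cell}\sqsubseteq\exists c_i.\top\sqcap\forall c_i.\mathsf{Num}\sqcap\forall s_i.\mathsf{Cell}\sqcap(\mathsf{End}_i\sqcup\exists s_i.\top)$, and $\mathsf{Start}\sqsubseteq\mathsf{Cell}\sqcap\forall c_i.\mathsf{Zero}$.
- **(T3)** Each cell carries exactly one tile, and tiles along $s_i$-edges respect $R_i$. Moreover, $\mathsf{Start}\sqsubseteq t_{\rm start}$ and $\mathsf{End}_1\sqcap\mathsf{End}_2\sqsubseteq t_{\rm end}$.

The cells also serve as a table in which the order of two numbers can be looked up. Define
$$\begin{aligned}
L(y,z)&:=\exists d\,(\mathsf{Lt}(d)\wedge c_1(d,y)\wedge c_2(d,z)),\\
\mathrm{Eq}_i(x,y)&:=\mathsf{Tup}(x)\wedge\mathsf{Tup}(y)\wedge\textstyle\bigwedge_{j\le i}\exists z\,(p_j(x,z)\wedge p_j(y,z)),\\
\mathrm{Lex}_i(x,y)&:=\mathrm{Eq}_{i-1}(x,y)\wedge\exists z,z'\,(p_i(x,z)\wedge p_i(y,z')\wedge L(z,z')),\\
x\prec y&:=(\mathsf{Zero}(x)\wedge\mathsf{One}(y))\vee((\mathsf{Zero}\sqcup\mathsf{One})(x)\wedge\mathsf{Tup}(y))\vee\textstyle\bigvee_{i\le m}\mathrm{Lex}_i(x,y).
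\end{aligned}$$
We forbid all satisfying assignments of the following formulas.

- **(Q1)** $p_{i+1}(x,y)\wedge(\mathrm{Eq}_i(x,y)\vee\bigvee_{j\le i}\mathrm{Lex}_j(x,y))$, for $0\le i<m$.
- **(Q2)** $p_i(x,y)\wedge p_i(x,z)\wedge y\prec z$.
- **(Q3)** $\neg\mathsf{Lt}(d)\wedge c_1(d,y)\wedge c_2(d,z)\wedge y\prec z$.
- **(Q4)** $\mathsf{End}_i(d)\wedge c_i(d,y)\wedge y\prec z$.
- **(Q5)** $s_i(d,d')\wedge c_j(d,y)\wedge c_j(d',z)\wedge(y\prec z\vee z\prec y)$, for $j\ne i$.
- **(Q6)** $s_i(d,d')\wedge c_i(d,y)\wedge c_i(d',z)\wedge(y=z\vee z\prec y\vee\exists w\,(y\prec w\wedge w\prec z))$.
- **(Q7)** $c_1(d,y)\wedge c_2(d,z)\wedge c_1(d',y)\wedge c_2(d',z)\wedge t(d)\wedge t'(d')$, for distinct tiles $t,t'$.

Multiply out the disjunctions, and eliminate the equality by identifying variables. This gives polynomially many patterns of polynomial size.

Fix a realisation $\mathcal I$. Instances of $\mathsf{Zero}$ and $\mathsf{One}$ *represent* $\mathbf 0$ and $\mathbf 1$. An instance of $\mathsf{Tup}$ represents $(w_1,\dots,w_m)\in W$ if, for each $i$, all its $p_i$-successors represent $w_i$. By (T1) and induction along $<$, an element represents at most one number, and elements representing the same number are bisimilar, hence equal. We identify each represented number with its element and write $W_{\mathcal I}$ for the set of these numbers. By (T2), it contains $\mathbf 0$.

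We must show that every instance of $\mathsf{Num}$ lies in $W_{\mathcal I}$. Call $y\in W_{\mathcal I}$ *sharp* if every instance $e$ of $\mathsf{Num}$ satisfies
$$y\prec e\qquad\text{or}\qquad(e\in W_{\mathcal I}\text{ and }e\le y).$$
In particular, a sharp $y$ satisfies $y\prec z$ for all $z>y$ in $W_{\mathcal I}$. A cell is *at* $(y_1,y_2)$ if $y_i$ is its only $c_i$-successor, for $i=1,2$.

**Lemma 2** *Let $S$ be an initial segment of $W_{\mathcal I}$ consisting of sharp numbers.*

1. *Suppose a cell is at $(y_1,y_2)\in S^2$ and $y_i$ has an immediate successor $y_i^+$ in $S$. Then the cell has an $s_i$-successor at the position obtained by replacing $y_i$ with $y_i^+$.*
2. *There is a cell at every position in $S^2$, and $L(y,z)$ holds for all $y<z$ in $S$.*

*Proof* 1. Since $y_i\prec y_i^+$, the cell has an $s_i$-successor $d'$ by (Q4) and (T2).

Let $z$ be a $c_j$-successor of $d'$, where $j\ne i$. By (Q5), $y_j\prec z$ fails, so $z\in W_{\mathcal I}$ and $z\le y_j$. Then $z$ is sharp as well, and (Q5) gives $z=y_j$.

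Now let $z$ be a $c_i$-successor of $d'$. By (Q6) with $w=y_i^+$, the relation $y_i^+\prec z$ fails. So $z\in S$ and $z\le y_i^+$. Since (Q6) also excludes $z\le y_i$, we get $z=y_i^+$.

2. Apply part 1 repeatedly, beginning with an instance of $\mathsf{Start}$. The claim about $L$ follows from (Q3). □

The next lemma is the core of the construction. The table for the numbers obtained so far controls the tuples formed from them, and this in turn forces a larger table.

**Lemma 3** *Every instance of $\mathsf{Num}$ belongs to $W_{\mathcal I}$ and is sharp.*

*Proof* Say that an instance $x$ of $\mathsf{Tup}$ *begins with* a prefix $(w_1,\dots,w_i)$ if, for every $j\le i$, the number $w_j$ lies in $W_{\mathcal I}$ and is the only $p_j$-successor of $x$. For $i=m$, this means that $x$ is that tuple. We prove three claims for each prefix $\pi$, by induction on the time at which $\mathrm{Gen}(\pi)$ is called. Let $i=|\pi|$.

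- (a) All numbers in $B(\pi)\cap W_{\mathcal I}$ are sharp.
- (b) If $x$ begins with $\pi$ and $e$ is an instance of $\mathsf{Num}$, then $e\in B(\pi)\cap W_{\mathcal I}$, or $e$ begins with $\pi$, or $\mathrm{Lex}_j(x,e)$ holds for some $j\le i$.
- (c) If $i<m$ and $x$ begins with $\pi$, then $x$ begins with $\pi w$ for some $w\in B(\pi)$.

For (a), represented constants are sharp by the definition of $\prec$. A tuple $y\in B(\pi)\cap W_{\mathcal I}$ is itself an earlier prefix. Claim (b) for that prefix, with $x=y$, shows that $y$ is sharp.

For (b), we may assume that $e$ is in $\mathsf{Tup}$ and does not begin with $\pi$. Let $\sigma$ be the longest initial part of $\pi$ with which $e$ begins, and let $\sigma w$ be the next longer one. By (c) for $\sigma$, the element $e$ begins with $\sigma v$ for some $v\neq w$. Both $v$ and $w$ lie in $B(\sigma)\cap W_{\mathcal I}$. There are two cases.

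- If $w<v$, then (a) for $\sigma$ and Lemma 2 give $L(w,v)$. Hence $\mathrm{Lex}_{|\sigma|+1}(x,e)$ holds.
- If $v<w$, then $\mathrm{Gen}(\sigma v)$ finishes before $\mathrm{Gen}(\pi)$ is called. Applying (c) repeatedly to prefixes within that call shows that $e$ is a tuple appended during it. Thus $e\in B(\pi)\cap W_{\mathcal I}$.

For (c), let $e$ be a $p_{i+1}$-successor of $x$. The last two alternatives in (b) are excluded by (Q1), so $e\in B(\pi)\cap W_{\mathcal I}$. Such a successor exists by (T1), and it is unique by (a) and (Q2).

Finally, repeated use of (c) puts every instance of $\mathsf{Tup}$ into $W_{\mathcal I}$, and (b) shows that it is sharp. □

**Proposition 4 (Realisations and tilings)** *The specification has a realisation iff there is an $N$-tiling for some $N\le\mathrm{Ack}(m)$. Every realisation has at least $N$ elements for some such $N$.*

*Proof* Given a realisation, put $N=|W_{\mathcal I}|$. By Lemmas 2 and 3, there is a cell at every position in $W_{\mathcal I}^2$. By (Q7), its tile depends only on the position. Lemma 2 and (T3) give the neighbour conditions and the start tile. A cell at the last position has no $s_i$-successors by (Q6), so it carries $t_{\rm end}$.

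Conversely, take an $N$-tiling with $N\le\mathrm{Ack}(m)$. The first $N$ numbers of $W$ form a set $S$ which is closed under taking entries. Use these numbers and one cell for each pair in $S^2$, with the intended edges and tiles. Let $\mathsf{Start}$ hold at $(\mathbf 0,\mathbf 0)$, let $\mathsf{Lt}$ hold at $(y,z)$ iff $y<z$, and let $\mathsf{End}_i$ hold where coordinate $i$ is maximal.

This structure satisfies (T1)–(T3). Both $L$ and $\prec$ coincide with $<$ on $S$. So (Q2)–(Q7) have no matches, and (Q1) has none by the description of $B(\pi)$ in Sect. 4.2. Distinct numbers are not bisimilar, since bisimilar elements represent the same number. Cells are distinguished by their coordinates. Hence the structure is reduced. □

We can now state the first main result.

**Theorem 1 (Lower bound)** *Solvability of recursive $\mathcal{ALC}$ learning problems without new names is Ackermann-hard. For all sufficiently large $m$, there is a solvable problem of size polynomial in $m$ whose solutions all have length at least $\mathrm{Ack}(m)$. Both claims hold with one negative example.*

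*Proof* We use the standard encoding of computations by tilings (see van Emde Boas 1997). From a deterministic Turing machine, started on the empty tape, it produces in polynomial time a tiling system with two properties. If there is an $N$-tiling, the machine halts within $N$ steps. If the machine halts after $t\ge1$ steps, there is an $N$-tiling with $N\le ct$, for an absolute constant $c$.

Given a language in the class Ackermann and an input word, build a machine which runs the decision procedure on that word and halts iff it accepts. We can compute primitive recursively an $m$ such that $ct\le\mathrm{Ack}(m)$ if this machine halts after $t$ steps. Proposition 4, Lemma 1 and Proposition 2 then give a problem which is solvable iff the word is accepted.

For the second claim, take a machine of size polynomial in $m$ which writes $\mathrm{Ack}(m+2)$ in unary, using nested counters, and halts. Its running time is at least $\mathrm{Ack}(m+2)$ and at most polynomial in this number. Apply the construction with parameter $m+3$. For large $m$, the resulting problem is solvable, and every witness has at least $\mathrm{Ack}(m+2)$ elements. If $n$ is the size of the problem and $\ell$ the length of a solution, Proposition 2 gives
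$$2^{O(n+\ell)}\ge\mathrm{Ack}(m+2)\ge2^{2^{\mathrm{Ack}(m)}}.$$
Since $n$ is polynomial in $m$, we get $\ell\ge\mathrm{Ack}(m)$ for large $m$. □

## 5 A matching upper bound

We show that every witness can be replaced by one of bounded size. Filtration alone does not suffice. Its result need not be reduced, and identifying bisimilar elements can create matches which violate (W1). We therefore keep a bounded part of the witness unchanged and rebuild the rest so that no identifications are needed.

Fix a witness $\mathcal I$ for a problem of size $n$, and write the concepts of $\mathcal K$ using only $\top,\neg,\sqcap,\exists$. For each subconcept of $\mathcal K$, add a concept name with the same extension in $\mathcal I$. From now on, labels include these names. For each negative example choose a match as in (W2), and let $X$ be the union of the images of these matches. Choose $k\ge2$, polynomial in $n$, which exceeds $|X|$, the number of object names and the size of the enlarged vocabulary.

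**Definition 6 (Fulfilled, admissible)** An element is *fulfilled* if, for each $\exists r.C$ in its label, it has an $r$-successor with $C$ in its label. A *homomorphism* preserves edges and leaves labels unchanged. A structure is *admissible* if all its elements are fulfilled and each of its substructures with at most $k$ elements has a homomorphism to $\mathcal I$.

**Lemma 4** *Let $\mathcal H$ be finite, reduced and admissible, and let it contain the substructure of $\mathcal I$ on $X$. Then its restriction to $\Sigma$ is a witness.*

*Proof* By induction, each subconcept of $\mathcal K$ has the same extension in $\mathcal H$ as its name. The Boolean cases hold because all labels occur in $\mathcal I$. For $\exists r.C$, use fulfilment in one direction and a homomorphism on the endpoints of an edge in the other.

Hence $\mathcal H$ satisfies $\mathcal T$ and (W2), and by (B1) it stays reduced when the added names are dropped. A match of $\mathcal A$ in $\mathcal H$ uses at most $k$ elements. Composing it with a homomorphism gives a match in $\mathcal I$ with the same labels, which proves (W1). □

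### 5.1 Choosing the part to keep

The *rank* of an element of a structure is the number of bisimilarity classes reachable from it, including its own. It is invariant under $\sim$ and does not increase along edges. Let $Z_j$ be the set of elements of $\mathcal I$ of rank at most $j$. This set is closed under successors.

Since $\mathcal I$ is reduced, the elements of $Z_j$ generate pairwise non-isomorphic pointed structures with at most $j$ elements. For $j\ge k$, it follows that $|Z_j|<\theta(j)$, where $\theta(j)=2^{j^4}$. Consequently,
$$\text{every element outside }Z_{\theta(j)}\text{ has a successor outside }Z_j.\tag{1}$$
Put $N(j)=j^2+\theta(j)$ and $f(j)=\theta(N(j))$.

For each element $x$ of $\mathcal I$, select and number at most $k$ outgoing edges. They must suffice to fulfil $x$ and, if $x$ has successors, include an edge to a successor of maximal rank. For a word $w$ over $\{1,\dots,k\}$, let $x\cdot w$ be the element reached from $x$ along the selected edges with these numbers, if it exists.

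The *shape* of $x$ is the tree of all $w$ with $|w|\le k$ for which $x\cdot w$ exists, with labels and roles copied from $\mathcal I$. It has at most $\mu=(k+1)^k$ nodes.

**Definition 7 (Stencil)** A *stencil* is a shape in which some nodes are *pinned* to elements of $\mathcal I$. The other nodes are *free*. An element $x$ *fits* the stencil if it has that shape and $x\cdot w$ is the pin of $w$ for every pinned $w$.

**Lemma 5** *There are a number $j\ge\mu$ and a set $\Lambda$ of at most $j$ stencils, with pins in $Z_j$, such that:*

1. *every element of $\mathcal I$ fits a stencil in $\Lambda$;*
2. *every $\lambda\in\Lambda$ is fitted by an element $x_\lambda$ with $x_\lambda\cdot w\notin Z_{f(j)}$ for all free $w$.*

*Moreover, $j\le\mathrm{Ack}(p(k))$ for a primitive recursive $p$ which does not depend on $\mathcal I$.*

*Proof* Start with the shapes of all elements, without pins. Let $j=j_0\ge\mu$ be a bound on their number which is primitive recursive in $k$.

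While some $\lambda$ violates condition 2, replace it by all stencils obtained by pinning one more of its nodes to an element of $Z_{f(j)}$. Then replace $j$ by $h(j)=j+j\,\theta(f(j))$. Every element fitting $\lambda$ fits one of the new stencils, so condition 1 is preserved. So are the bounds on the number of stencils and on the pins.

Choose a constant $c$ with $h(x)\le F_c(x)$ for all $x\ge2$. We claim that a run of consecutive steps which starts with value $j$, and replaces only stencils with fewer than $d$ free nodes, is finite and ends with a value of at most $F_{c+2d}(j)$.

For $d=0$ there are no steps. For $d+1$, at most $j$ steps replace a stencil with exactly $d$ free nodes, because no such stencil is created. These steps cut the run into at most $j+1$ parts, to which the induction hypothesis applies. With $e=c+2d$, the final value is at most
$$F_e^{2j+1}(j)\le F_{e+1}(F_{e+1}(j))\le F_{e+2}(j).$$
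Taking $d=\mu+1$, the process stops with $j\le F_{c+2\mu+2}(j_0)\le\mathrm{Ack}(c+2\mu+3+j_0)$. □

Fix such $j$, $\Lambda$ and elements $x_\lambda$. Write $N=N(j)$ and $Z=Z_{f(j)}$, so that $Z_j\subseteq Z_N\subseteq Z$. Below, *bounded* means bounded by a primitive recursive function of $j$ which does not depend on $\mathcal I$.

If $X\subseteq Z$, the substructure on $Z$ has bounded size and satisfies the hypotheses of Lemma 4. So we assume $X\not\subseteq Z$.

### 5.2 Rebuilding the remainder

For each $y\notin Z_j$, choose a stencil $\lambda(y)\in\Lambda$ which $y$ fits. Its root is free. By Lemma 5, the free nodes of each stencil are closed under taking parents. By (1) and the choice of the selected edges, every free node of depth less than $k$ has a free child.

For each $\lambda\in\Lambda$ with a free root, we define two finite trees with additional edges into $Z$. Each tree node has an *origin* in $\mathcal I$ outside $Z$, whose label it carries.

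- The *short segment* is the tree of the free nodes of $\lambda$. The origin of $w$ is $x_\lambda\cdot w$. Each edge from a free node to a pinned child becomes an edge to the pin.
- The *long segment* extends the short one. Below each node of depth $k$, we unravel $\mathcal I$ from the origin of that node for $2|\mathcal I|$ steps, following all edges which stay outside $Z$. The origin of a new node is the endpoint of its path. Every node of depth at least $k$ also receives all edges which its origin has into $Z$.

In both segments, all leaves have depth at least $k$.

To *continue* a node $v$ with origin $x$, do the following for every edge $(x,r,y)$ of $\mathcal I$. If $y\in Z_j$, add the edge $(v,r,y)$. Otherwise add new copies of both segments of $\lambda(y)$, with $r$-edges from $v$ to their roots. We say that these copies *stand for* $y$.

Let $\mathcal J$ be obtained as follows. Start with the substructure of $\mathcal I$ on $Z\cup X$. Continue each element of $X\setminus Z$, taken as its own origin. Then continue every leaf of every added segment, and so on forever. The added nodes form a forest, and we call them *tree nodes*. By (1), every element of $\mathcal J$ outside $Z$ has a tree node as a successor.

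**Lemma 6** *The structure $\mathcal J$ is admissible.*

*Proof* Elements of $Z$ keep all their edges. Every other element has a counterpart of each selected edge of its origin. So all elements are fulfilled.

Let $Y$ be a set of at most $k$ elements. Map $Y\cap(Z\cup X)$ identically. Let $Y_0$ be a connected component of the tree nodes in $Y$, with top node $v$.

Consider a segment copy whose root lies in $Y_0$ and which stands for $y$. The set $Y_0$ meets it only at depths less than $k$, and so contains none of its leaves. On these nodes use the map $w\mapsto y\cdot w$. It preserves labels, tree edges and edges to pins, because $y$ fits $\lambda(y)$.

If $v$ is not the root of its segment, map the nodes of $Y_0$ in that segment to their origins. This also preserves the edges of that segment, and all of $Y_0$ is now mapped.

The remaining edges were added by continuing a node. The source of such an edge is mapped to its origin $x$, and its target to the element $y$ of the edge $(x,r,y)$ which gave rise to it. So these edges are preserved too. □

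An *unfolding* of a tree node $v$ is a finitely branching tree, with additional edges into $Z$, in which every node is fulfilled and has a child. It comes with a homomorphism to $\mathcal J$ which fixes $Z$, sends the nodes of the tree to tree nodes, and sends the root to $v$. We compare unfoldings by comparing their roots. The long segments were introduced for the following lemma.

**Lemma 7** *The root of every short segment in $\mathcal J$ has infinitely many pairwise non-bisimilar unfoldings.*

*Proof* Let $U$ be the unfolding which keeps only the short segments below this root. Copies of the same segment have isomorphic subtrees in $U$, and all edges from $U$ into $Z$ end in $Z_j$. So the root of $U$ has rank at most $j\mu+|Z_j|\le N$.

Obtain $U_i$ by using, at one place of depth greater than $i$, the long segment instead of the short one, and short segments below it. Then $U_i\sim_iU$. We claim that the root of $U_i$ has rank greater than $N$. Let $v$ be a node of depth $k$ in the long segment, with origin $z$. There are two cases.

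- Some leaf of the segment lies fewer than $2|\mathcal I|$ steps below $v$. Then all successors of its origin lie in $Z$. By (1), one of them lies outside $Z_N$, and the leaf has an edge to it. This proves the claim.
- There is no such leaf. Then $v\sim_{2|\mathcal I|}z$. More than $N$ elements of $\mathcal I$ are reachable from $z$, each in at most $|\mathcal I|$ steps. Each of them is therefore related by $\sim_{|\mathcal I|}$ to an element reachable from $v$. By (B3), they are pairwise inequivalent under $\sim_{|\mathcal I|}$, which again proves the claim.

So no $U_i$ is bisimilar to $U$. If infinitely many $U_i$ were bisimilar to each other, they would be bisimilar to $U$ by (B4). Hence the $U_i$ lie in infinitely many classes. □

### 5.3 Returning to a finite structure

The *extended label* of a tree node consists of its label and a description of all its edges to and from $Z\cup X$, including their endpoints in that set. Let $\approx_i$ be bisimilarity up to depth $i$ in the forest with extended labels. The *colour* of a tree node records:

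- its depth in the forest modulo $k+1$;
- the $\approx_k$-classes of the node and of its $k$ nearest ancestors, as far as they exist, in order and with the roles between them.

Let $\mathcal G$ result from $\mathcal J$ by identifying tree nodes of the same colour. Its domain is $Z\cup X\cup V$, where $V$ is the set of colours which occur. By (B2), its size is bounded.

**Lemma 8** *The structure $\mathcal G$ is admissible.*

*Proof* Fulfilment is inherited from $\mathcal J$. By Lemma 6, it suffices to map each set $Y$ of at most $k$ elements homomorphically to $\mathcal J$. Use the identity on $Z\cup X$, and consider a connected component $Y_0$ of $Y\cap V$.

Every edge in $Y_0$ increases the recorded depth by one modulo $k+1$. A simple undirected cycle has at most $k$ edges, so it has equally many forward and backward edges. Hence there is a function $\ell:Y_0\to\{0,\dots,k-1\}$ with minimum $0$ which increases by one along every edge.

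Each $y\in Y_0$ records at least $\ell(y)$ ancestors, since this holds at level $0$ and is inherited in both directions along edges. Let
$$\sigma(y)=\tau_0r_1\tau_1\cdots r_{\ell(y)}\tau_{\ell(y)}$$
be the recorded sequence of classes and roles for the last $\ell(y)$ steps. If $(x,r,y)$ is an edge in $Y_0$, then $\sigma(y)$ extends $\sigma(x)$ by $r$ and one class. In particular, all these sequences begin with the same $\tau_0$.

Assign to $\tau_0$ one of its members. Inductively, assign to each initial part $\tau_0\cdots r_i\tau_i$ an $r_i$-child of the node assigned to $\tau_0\cdots\tau_{i-1}$, related by $\approx_{k-i}$ to the members of $\tau_i$. This is possible because some member of $\tau_{i-1}$ has an $r_i$-child in $\tau_i$. Sending $y$ to the node assigned to $\sigma(y)$ preserves edges and extended labels, as required. □

### 5.4 Achieving reducedness

It remains to make all elements distinguishable. We do this by giving them different sets of successors.

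**Lemma 9** *There is a reduced admissible structure $\mathcal H$ of bounded size which contains the substructure of $\mathcal I$ on $Z\cup X$.*

*Proof* Let $\gamma=|\mathcal G|$. In $\mathcal G$, edges from $Z$ stay in $Z$, edges from $V$ end in $V\cup Z$, and every element outside $Z$ has a successor in $V$. Define unfoldings of elements of $V$ as before, with $\mathcal G$ and $V$ in place of $\mathcal J$ and its tree nodes. By Lemma 7, every $g\in V$ reaches an element with infinitely many non-bisimilar unfoldings.

*Step 1: many unfoldings differ at bounded depth.* Let $a_i(g)$ be the number of $\sim_i$-classes of unfoldings of $g$. It does not decrease with $i$. For an edge from $g$ to $g'$ within $V$, we have
$$a_{i+1}(g)\ge a_i(g')-\gamma.\tag{2}$$
To see this, take the full unravelling of $g$ within $V$, with its edges into $Z$. The successors of its root lie in at most $\gamma$ classes of $\sim_i$. Attach one more child along the given edge, carrying an unfolding of $g'$. Different classes outside those $\gamma$ classes give different results under $\sim_{i+1}$.

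Put $t=2\gamma+3$, $M=\gamma t+\gamma$ and $M'=\gamma(M+\gamma^2+1)$. Fix $g\in V$, and consider the structure formed by $Z$ and all unfoldings of elements of $V$ reachable from $g$. By (B3), it has at least $M'$ classes under $\sim_{M'}$. Each of its elements outside $Z$ is the root of an unfolding of an element reachable from $g$. So $a_{M'}(g')\ge M+\gamma^2$ for some such element $g'$. Applying (2) along a shortest path gives
$$a_d(g)\ge M,\qquad\text{where }d=M'+\gamma.$$

*Step 2: pieces.* For each $(g,a)\in V\times\{1,\dots,t\}$, choose an unfolding of $g$. By Step 1, we can choose them so that their roots are inequivalent under $\sim_d$ to each other and to all elements of $Z$.

Working from the root downwards, keep at each node only one child for each role and $\sim_d$-class, and cut the tree at depth $d$. We call the results *pieces*. They have bounded size, and their nodes of depth less than $d$ are fulfilled and have a child. The $\sim_d$-class of each root is unchanged, whatever edges are later given to the leaves. Call the set of roots $L_0$, and identify it with $V\times\{1,\dots,t\}$.

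*Step 3: layers.* For $i\ge1$, let $L_i$ be a new copy of $V\times\{1,\dots,t+i\}$. The node $(g,a)$ has the *image* $g$ in $\mathcal G$ and carries its label. Nodes of pieces have the images given by their unfoldings. Elements of $Z\cup X$ are their own images.

Let $u$ be a node with image $g\notin Z$, and let $S$ be a non-empty set of indices of $L_i$. To *link $u$ to $L_i$ by $S$*, do the following for every edge $(g,r,g')$ of $\mathcal G$. If $g'\in Z\cup X$, give $u$ an $r$-edge to $g'$. Otherwise give it $r$-edges to all $(g',a)\in L_i$ with $a\in S$. Then $u$ is fulfilled. It has at least $|S|$ successors in $L_i$ and at most $\gamma|S|$ successors altogether.

Link the nodes of $L_{i+1}$ to $L_i$ by pairwise different sets of size two. This is possible since $\binom s2\ge\gamma(s+1)$ for $s\ge t$.

Call the leaves of the pieces and the elements of $X\setminus Z$ *special*, and list them as $u_1,\dots,u_q$. Let $\delta\ge2\gamma$ bound the number of successors of the inner nodes of pieces. Put $\ell=\delta(\gamma+1)^q$, and link each $u_e$ to $L_\ell$ by a set of size $\delta(\gamma+1)^e$.

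Let $\mathcal H$ consist of the substructure on $Z\cup X$, the pieces and $L_1,\dots,L_\ell$, with these links. Its size is bounded. All its elements are fulfilled, and taking images is a homomorphism to $\mathcal G$. So $\mathcal H$ is admissible by Lemma 8.

*Step 4: $\mathcal H$ is reduced.* First, the elements of $L_i\cup Z$ are pairwise non-bisimilar for each $i$. For $i=0$, this follows from Step 2 and the reducedness of $\mathcal I$. For the induction step, the nodes of $L_{i+1}$ have pairwise different sets of successors within $L_i\cup Z$. Each of these sets meets $L_i$, whereas elements of $Z$ have successors only in $Z$.

Next, count the bisimilarity classes among the successors of an element. For $u_e$, this number lies between $\delta(\gamma+1)^e$ and $\gamma\delta(\gamma+1)^e$. For an element which is not special, it is at most $\delta$. These ranges are disjoint, so a special element is bisimilar only to itself.

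Bisimilar elements therefore reach the same special elements at the same distances. Elements of $Z$ reach none. The distance to the nearest special element is $d-i$ for a node of depth $i$ in a piece, and $d+i$ for a node of $L_i$. So two distinct bisimilar elements would lie in $Z$, in one layer, or at the same depth $i$ in the pieces. The first two cases have been excluded. In the third, the two nodes reach different leaves in $d-i$ steps. □

Putting the results together, we obtain the second main result.

**Theorem 2 (Complexity of learning recursive definitions)** *Solvability of recursive $\mathcal{ALC}$ learning problems without new names is Ackermann-complete. There is a primitive recursive function $p$ such that every solvable problem of size $n$ has a solution of length at most $\mathrm{Ack}(p(n))$.*

*Proof* A solvable problem has a witness by Proposition 2. By Lemmas 4, 5 and 9, it has one with at most $\mathrm{Ack}(p'(n))$ elements, for a fixed primitive recursive $p'$. Proposition 2 then gives the length bound.

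Whether a given finite structure is a witness can be checked in exponential time. Testing all structures up to the size bound therefore puts solvability into the class Ackermann. Hardness is Theorem 1. □

## 6 Strengths and limitations of the results

*Refinement operators* Theorem 1 concerns the solutions themselves. Any recursive extension of the algorithm of Lehmann and Hitzler which keeps the guarantee of their Proposition 15 must output concepts of non-primitive-recursive length, whichever operator and heuristic it uses. Their pruning of concepts which miss positive examples also loses its justification. In Example 1, the hypothesis $\mathsf{Target}\sqcup\neg D$ does not make the positive example follow, yet it subsumes the solution $\widehat D$. On the other hand, Theorem 2 yields a learner which always terminates and also recognises unsolvable problems.

*Learning axioms* Every TBox over $\Sigma$ is equivalent to one axiom $\mathsf{Target}\equiv\widehat D$ of linear size. Both theorems therefore also hold if the learner may add an arbitrary $\mathcal{ALC}$ TBox over $\Sigma$.

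*Number restrictions* Theorem 1 remains true for $\mathcal{ALCQ}$ knowledge bases and hypotheses. Add $\top\sqsubseteq{\le}1\,r.\top$ for every role. The witnesses built from tilings in Sect. 4 satisfy these axioms, so the solutions obtained from them remain solutions. Conversely, under these axioms number restrictions can be rewritten into $\mathcal{ALC}$ with linear growth. The construction in part 1 of Proposition 2 preserves the axioms, and so yields a witness for the original problem.

*Limitations* The upper bound is proved for $\mathcal{ALC}$ only. The lower bound is a worst-case result in which the TBox and the vocabulary are part of the input. Under the standard semantics, a recursive equivalence may constrain the old vocabulary, and our solutions make use of this. We make no claim about fixpoint semantics, or about hypotheses which are required to be conservative.

## 7 Related work

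One line of related work concerns non-recursive concept learning. Funk et al. (2019) showed that its solvability in $\mathcal{ALC}$ is NExpTime-complete when helper symbols are allowed, and connected it to query entailment. Jung et al. (2020) studied the role of helper symbols systematically. They proved NExpTime-completeness for $\mathcal{ALCI}$ both with and without them, using characterisations by homomorphisms and bisimulations. Proposition 2 follows the style of these characterisations.

A second line concerns fitting whole ontologies. The closest work is by Funk et al. (2025), who do not restrict the vocabulary of the hypothesis and have no background TBox. For $\mathcal{ALC}$, they obtain coNP-completeness for examples with atomic queries and 2ExpTime-completeness for conjunctive queries and their unions. Grosser and Lutz (2026) treat Horn description logics. Condition (W1), which lets positive examples act as rules on a model, corresponds to a condition of Funk et al. (2025). Describing a finite structure by an ontology is familiar from the connection with constraint satisfaction (Bienvenu et al. 2014). Our contribution is the analysis of the additional requirement that the structure be reduced.

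Several of our tools have known antecedents. Lexicographic sequences of controlled growth are a classical source of Ackermannian bounds (see Figueira et al. 2011), and the counting in Sect. 4.2 and Lemma 5 is of this kind. The quotient in Sect. 5.3 is a variant of the blocking constructions used in finite query entailment (e.g. Gogacz et al. 2018).

The possible semantics of terminological cycles are compared by Nebel (1991). In ILP, Stahl (1995) investigated when predicate invention makes a learning task solvable. Proposition 3 and Theorem 2 show that in our setting it also has a large effect on complexity.

## 8 Conclusions and further work

We have determined the cost of removing the acyclicity restriction from the $\mathcal{ALC}$ learning problem of Lehmann and Hitzler. Under the standard semantics and without new names, solvability is decidable but Ackermann-complete, and shortest solutions admit no primitive recursive bound. If concept names may be invented, solvability is in ExpTime.

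Two questions remain open. The first is whether the recursive problem is decidable for $\mathcal{ALCQ}$, where successors cannot be duplicated freely as in Lemma 9. The second is its complexity for a fixed or empty background TBox.
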